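\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\def\E{\mathbb E}
\def\P{\mathbb P}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}

\title[Mixing driver profiles at unsignalized intersections]{Sharp capacity bounds for mixtures of impatient drivers\\ at unsignalized intersections with Poisson traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The capacity of a minor road used by several types of drivers is commonly estimated by the weighted harmonic mean $C_H$ of the capacities that the types would have separately. We ask how far the true capacity $C$ can be from $C_H$, and how it depends on the order of the vehicles. The setting is the gap acceptance model of Abhishek, Boon and Mandjes, with Poisson traffic of rate $q$ on the major road and a saturated minor road. Drivers may be impatient: their later critical gaps are stochastically no larger than their first.

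First, for every order that is independent of the major-road traffic and of the sampled critical gaps, we prove that
\[
|C/C_H-1|\le e^{-q\Delta_{\min}},
\]
where $\Delta_{\min}$ is the shortest merging time. Both sides are sharp, and no restriction on gap reuse is needed. A mixture of two profiles can have almost twice the capacity of either one, and no mixture reaches twice the capacity of its best profile. Secondly, under the limited gap reusability assumption of Abhishek {\it et al.}, we compute $C$ for every stationary order. Under that assumption, independent profiles satisfy the sharp bound $C\le\frac98C_H$, and for two profiles the extreme stationary orders are the segregated and the balanced one.
\end{abstract}

\maketitle

\section{Introduction}

The queue on the minor road of a priority intersection rarely consists of one kind of vehicle. Cars wait behind trucks, and cautious drivers behind hasty ones. Gap acceptance models describe each kind by a \emph{profile}, which specifies the gap in the major stream that a driver requires and the part of that gap that the vehicle uses. Suppose that profile $r$ makes up a fraction $p_r$ of the traffic, and that a stream of this profile alone has capacity $C_r$. If every vehicle needed the same mean time in the mixture as among its own kind, the capacity would be
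\begin{equation}\label{eq:CH}
C_H=\Big(\sum_r \frac{p_r}{C_r}\Big)^{-1}.
\end{equation}
This is the rule behind the shared-lane formula of Harders \cite{harders}. It ignores the order of the vehicles, and it places every mixture between its slowest and its fastest component.

In this paper we ask how much capacity can be gained or lost, relative to \eqref{eq:CH}, merely by mixing the profiles, and which order is best. The question is prompted by the model of Abhishek, Boon and Mandjes \cite{ABM}, which combines several profiles, driver impatience, and the reuse of a gap by following vehicles. In that model profiles can be complementary. An impatient driver is most demanding at the first attempt, and so tends to waste what the predecessor has left of a gap. The same driver may leave behind just what a driver of another profile needs.

Capacity formulas for heterogeneous drivers without impatience go back at least to Ashworth \cite{ashworth} and Catchpole and Plank \cite{CP}; Heidemann and Wegmann \cite{HW} survey this theory. Harmonic-mean formulas belong to it, and we claim no novelty where we recover them. Impatience with random critical gaps is studied in \cite{ABMN}. There each vehicle uses up its whole critical gap, so that service times are independent and the order plays no role. In \cite{ABM} successive profiles are independent, and the capacity is obtained from a system of equations, which is exact under a \emph{limited gap reusability} assumption. For a different problem, the capacity of a lane shared by autonomous and human-driven cars, Lazar {\it et al.} \cite{lazar} bound the gain from reordering. We are not aware of earlier bounds on the effect of mixing impatient drivers in a gap acceptance model.

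Our results concern Poisson traffic of rate $q$ on the major road, a saturated minor road, and drivers whose later critical gaps are stochastically no larger than their first. The order of the vehicles may not react to the major-road traffic or to the sampled critical gaps. The contributions are as follows.
\begin{itemize}
\item First, $C/C_H$ differs from one by at most $e^{-q\Delta_{\min}}$, the probability that a major-road gap exceeds the shortest merging time (Theorem \ref{thm:main}). This holds for any number of profiles and any order, without limiting gap reuse, and it is sharp in both directions. A mixture can approach twice the capacity of each of its components, an effect reminiscent of Parrondo's paradox \cite{HA}.
\item Secondly, under limited gap reusability we find the capacity of every stationary order, and a criterion for when mixing can help (Theorem \ref{thm:order}). For independent profiles, the setting of \cite{ABM}, the correction to \eqref{eq:CH} is a covariance, and the sharp bound on $C/C_H$ is $9/8$ (Theorem \ref{thm:iid}).
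\item Thirdly, for two profiles under the same assumption, the best and the worst stationary orders are the balanced and the segregated order. One explicit sign tells which is which (Theorem \ref{thm:two}).
\end{itemize}

Section \ref{sec:model} describes the model, and Section \ref{sec:lag} derives a recursion for the lag that a vehicle leaves to its successor. The general bound is proved in Section \ref{sec:cap}, and limited gap reusability is treated in Section \ref{sec:limited}. Section \ref{sec:num} contains numerical examples, and Section \ref{sec:disc} concludes.

\section{Model description}\label{sec:model}

Major-road vehicles pass according to a Poisson process of rate $q>0$, unaffected by the minor road. The minor road is saturated, and its $n$-th vehicle has profile $r_n\in\{1,\dots,R\}$. Profile $r$ has a constant merging time $\Delta_r>0$ and finite random critical gaps $T_{(i,r)}\ge\Delta_r$, one for each attempt $i=1,2,\dots$. Critical gaps are sampled independently across attempts and vehicles, and independently of the major road. Unlike in \cite{ABM}, their distributions need not be discrete and the number of attempts is not truncated.

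Let $D_n$ be the departure time of vehicle $n$, with $D_0=0$. The \emph{lag} $X_n$ is the time from $D_n$ until the next major-road vehicle. Vehicle $n$, of profile $r$, makes its first attempt at time $D_{n-1}$ and succeeds if $X_{n-1}\ge T_{(1,r)}$. After each failure it waits for the next major-road vehicle, and compares the gap behind that vehicle with its next critical gap. It departs $\Delta_r$ after the start of the successful attempt. Any number of vehicles may use the same gap.

The following assumption is in force throughout.

\begin{assumption}[Impatience]\label{ass:imp}
For all $i\ge2$, $r$ and $x$, we have $\P(T_{(i,r)}\le x)\ge\P(T_{(1,r)}\le x)$.
\end{assumption}

Equality is allowed, so the classical consistent and inconsistent drivers are included.

An \emph{order} is a deterministic or random sequence $(r_n)$, independent of the major road and of the critical gaps sampled for all vehicles, attempts and profiles. We require that it has a \emph{composition} $p$, meaning that $n^{-1}\sum_{k\le n}\P(r_k=r)\to p_r$. Its mean service time and its capacity are
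\[
g=\limsup_{n\to\infty}\frac{\E[D_n]}{n},\qquad C=\frac1g .
\]
All results remain true with $\liminf$ in place of $\limsup$. We write $g_r=1/C_r$ for the stream of profile $r$ alone, and $g_H=\sum_rp_rg_r=1/C_H$. Finally,
\[
\Delta_{\min}=\min_r\Delta_r,\qquad \rho_r=e^{-q\Delta_r},\qquad \rho_*=e^{-q\Delta_{\min}} .
\]
In Sections \ref{sec:lag}--\ref{sec:limited} we measure time in units of $1/q$, so that $q=1$. This does not affect ratios of capacities.

\section{Lag analysis}\label{sec:lag}

In this section we reduce the capacity to a count of failed attempts, and express that count through the density of the lag.

\subsection{Preliminaries}
For a function $f$ on $[0,\infty)$, let $\av f=\int_0^\infty f(x)e^{-x}\,{\rm d}x$, and let $\|f\|$ be the essential supremum of $|f|$. We omit the index $r$ when only one profile is involved. Put $F_i(x)=\P(T_{(i,r)}\le x)$ and $P=F_1$, so that $\av{F_i}=\E[e^{-T_{(i,r)}}]\ge\av P>0$.

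Given that the first attempt fails, attempt $i\ge2$ takes place with probability $\sigma_i=\prod_{j=2}^{i-1}(1-\av{F_j})$. Define
\[
M=\sum_{i\ge2}\sigma_i\in\big[1,1/\av P\big],\qquad a(x)=\frac1M\sum_{i\ge2}\sigma_iF_i(x).
\]
The number of failed attempts equals the number of attempts after the first. Hence, given a first failure, the mean number of failures is $M$, and the gap that is eventually accepted has density $Ma(x)e^{-x}$. The functions $P$ and $a$ are nondecreasing and vanish below $\Delta$. Using Assumption \ref{ass:imp},
\begin{equation}\label{eq:basic}
0\le P\le a\le1,\qquad \av P\le\av a=1/M .
\end{equation}

\subsection{A recursion for the lag density}
Call a bounded function $w\ge0$ with $\av w=1$ a \emph{lag density}; it represents the probability density $w(x)e^{-x}$. For such $w$ define
\begin{equation}\label{eq:K}
c_r(w)=M_r\big(1-\av{P_rw}\big),\qquad
(K_rw)(x)=\rho_r\,\big(P_rw+c_r(w)\,a_r\big)(x+\Delta_r).
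\end{equation}
By \eqref{eq:basic},
\begin{equation}\label{eq:sup}
\|K_rw\|\le\rho_r\big(\|w\|+c_r(w)\big).
\end{equation}

\begin{lemma}\label{lem:lag}
Fix a deterministic sequence $(r_n)$. Let $w_0=1$, $w_n=K_{r_n}w_{n-1}$ and $W=\max_rM_r/(1-\rho_*)$. Then $X_n$ has density $w_n(x)e^{-x}$, and $\|w_n\|\le W$. The mean number of failed attempts of vehicle $n$ is $c^{(n)}=c_{r_n}(w_{n-1})$, and
\begin{equation}\label{eq:wald}
\Big|\E[D_n]-\sum_{k=1}^nc^{(k)}\Big|\le W .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau_1=X_0,\tau_2,\dots$ be the major-road gaps, and let $N_n$ be the total number of failed attempts of the first $n$ vehicles. Each failure lets exactly one major-road vehicle pass, and none passes during a merge. Therefore
\begin{equation}\label{eq:sum}
D_n+X_n=\tau_1+\dots+\tau_{N_n+1}.
\end{equation}
Given the critical gaps, $N_n+1$ is a stopping time for $(\tau_j)$. The gaps after it are thus independent standard exponentials, independent of $X_n$.

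Suppose that $X_{n-1}$ has lag density $w$. Vehicle $n$ fails at its first attempt with probability $1-\av{Pw}$, so its mean number of failures is $c=c_{r_n}(w)$. The lag or gap that it accepts has density $(Pw+ca)(x)e^{-x}$, supported on $[\Delta,\infty)$. Subtracting $\Delta$ gives \eqref{eq:K}. The bound $\|w_n\|\le W$ follows by induction from \eqref{eq:sup} and $c\le M$.

Wald's identity applied to \eqref{eq:sum} gives $\E[D_n]+\E[X_n]=1+\sum_{k\le n}c^{(k)}$. Since $0\le\E[X_n]\le W$ and $W\ge1$, this proves \eqref{eq:wald}.
\end{proof}

The constant $W$ does not depend on the sequence, so random orders can be handled by conditioning.

\section{Capacity}\label{sec:cap}

We can now give the main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:imp}, every order satisfies
\begin{equation}\label{eq:main}
1-e^{-q\Delta_{\min}}\ \le\ \frac{C}{C_H}\ \le\ 1+e^{-q\Delta_{\min}} .
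\end{equation}
For every $q$ and $\Delta_{\min}$, each bound is approached by two alternating profiles with deterministic critical gaps. Moreover, $C<2\max_rC_r$, and over all parameter values the constant $2$ cannot be lowered.
\end{theorem}

\begin{proof}
We use Lemmas \ref{lem:pure} and \ref{lem:pot} below. Fix the sequence $(r_n)$. Lemma \ref{lem:pure} gives $(1-\rho_*)c^{(k)}\le(1-\rho_{r_k})M_{r_k}\le g_{r_k}$. Lemma \ref{lem:pot} provides a functional $\Psi\ge0$ with $\Psi(w_0)=1$ and
\[
g_{r_k}\le(1+\rho_*)c^{(k)}+\Psi(w_{k-1})-\Psi(w_k).
\]
Summing over $k$, we find
\[
(1-\rho_*)\sum_{k=1}^nc^{(k)}\ \le\ \sum_{k=1}^ng_{r_k}\ \le\ (1+\rho_*)\sum_{k=1}^nc^{(k)}+1 .
\]
Average over the order, divide by $n$ and apply \eqref{eq:wald}. This yields $(1-\rho_*)g\le g_H\le(1+\rho_*)g$, which is \eqref{eq:main}. As $C_H\le\max_rC_r$, also $C<2\max_rC_r$.

For sharpness, let $[t_1,t_2;\Delta]$ denote the profile with merging time $\Delta$, first critical gap $t_1$, and all later critical gaps equal to $t_2\le t_1$. It has $M=e^{t_2}$, and \eqref{eq:pure} below becomes
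\begin{equation}\label{eq:twostep}
\frac1{g_r}=e^{-t_2}+\frac{e^{-t_1}}{e^\Delta-1}.
\end{equation}
Fix $\delta=\Delta_{\min}$ and let $L\to\infty$.

For the upper bound, alternate the profiles
\begin{equation}\label{eq:extremal}
[2L,\,L+\delta;\,\delta]\qquad\text{and}\qquad[L,\,L;\,L/2].
\end{equation}
By \eqref{eq:twostep}, $g_1\sim e^{L+\delta}$ and $g_2\sim e^L$. A vehicle of profile 1 always leaves a lag of at least $L$, so its successor never fails. Hence $g\le M_1/2=e^{L+\delta}/2$. It follows that $C/C_H\to1+e^{-\delta}$ and $C/\max(C_1,C_2)\to2e^{-\delta}$. The latter limit tends to $2$ as $\delta\downarrow0$.

For the lower bound, alternate $[2L,2\delta;\delta]$ and $[L,L;\delta]$. Now $g_H\sim(1-e^{-\delta})e^L/2$. A vehicle of profile 1 succeeds at its first attempt with probability at most $We^{-2L}=O(e^{-L})$. If it fails, it leaves a lag distributed as $\delta$ plus a standard exponential, which its successor rejects with probability $1-e^{\delta-L}$. Since $M_2=e^L$, we get $g\ge(1-o(1))e^L/2$, and so $C/C_H\to1-e^{-\delta}$.
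\end{proof}

Two ingredients are still to be supplied. The first concerns a single profile, and rests on the usual count of vehicles per accepted gap. Put
\[
\Gamma=\Big\langle\frac{P^2}{1-\rho P}\Big\rangle>0 .
\]

\begin{lemma}\label{lem:pure}
The capacity of a stream consisting of profile $r$ is
\begin{equation}\label{eq:pure}
\frac1{g_r}=\frac1M+\sum_{k\ge1}\rho^k\int_0^\infty a(x+k\Delta)\prod_{j=0}^{k-1}P(x+j\Delta)\,e^{-x}\,{\rm d}x .
\end{equation}
Consequently,
\begin{equation}\label{eq:purebounds}
(1-\rho)M\ \le\ g_r\ \le\ \frac1{1/M+\rho\,\Gamma}.
\end{equation}
\end{lemma}

\begin{proof}
Start a cycle at each vehicle that fails at its first attempt. At most $X_0/\Delta$ vehicles precede the first cycle. The cycles are i.i.d., and each contains $M$ failed attempts on average. A cycle contains more than $k$ vehicles with probability
\[
\int_0^\infty Ma(y)\prod_{j=1}^kP(y-j\Delta)\,e^{-y}\,{\rm d}y .
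\]
Substitute $y=x+k\Delta$ and sum over $k\ge0$. The renewal-reward theorem and \eqref{eq:wald} then give \eqref{eq:pure}.

By \eqref{eq:basic} and the monotonicity of $P$, the $k$-th integral in \eqref{eq:pure} lies between $\av{P^{k+1}}$ and $\av P\le1/M$. Summing the two geometric series gives \eqref{eq:purebounds}.
\end{proof}

The second ingredient is the heart of the argument. A vehicle can be much faster than it would be among its own kind, but only by drawing on a potential that earlier vehicles have built up. The potential is
\[
\Psi(w)=\rho_*\av{w^2}+(1-\rho_*)\|w\| .
\]

\begin{lemma}\label{lem:pot}
For every profile $r$ and every lag density $w$,
\[
g_r\ \le\ (1+\rho_*)\,c_r(w)+\Psi(w)-\Psi(K_rw).
\]
\end{lemma}

\begin{proof}
Denote the right-hand side by $Q$. Write $s=\av{Pw}\in[0,1]$ and $c=M(1-s)$. Since $Pw+ca$ vanishes below $\Delta$, a change of variables gives $\av{(K_rw)^2}=\rho\av{(Pw+ca)^2}$. By \eqref{eq:basic} we have $P^2\le P$, $\av{aPw}\le s$ and $c\av{a^2}\le1-s$. Therefore
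\[
\av{(K_rw)^2}\le\rho\big(\av{Pw^2}+c(1+s)\big).
\]
Together with \eqref{eq:sup}, this yields
\begin{equation}\label{eq:Q1}
Q\ \ge\ \rho_*\av{(1-\rho P)w^2}+(1-\rho_*)(1-\rho)\|w\|+c\,\big(1-\rho+\rho_*(1-\rho s)\big).
\end{equation}
The Cauchy--Schwarz inequality gives $s^2\le\Gamma\,\av{(1-\rho P)w^2}$. Also $s\le\av P\|w\|\le\|w\|/M$. Inserting these two bounds and $c=M(1-s)$ into \eqref{eq:Q1}, and collecting the terms in $\rho_*$, we obtain
\begin{equation}\label{eq:Q2}
Q\ \ge\ (1-\rho)M+\rho_*\Big[\frac{s^2}\Gamma+M(1-2s+\rho s^2)\Big].
\end{equation}
Now $\Gamma\le\av P/(1-\rho)$, so that $1/\Gamma\ge(1-\rho)M$. The bracket in \eqref{eq:Q2} is thus at least $M(1-s)^2\ge0$, and we may replace $\rho_*$ by $\rho\le\rho_*$. This leads to
\[
Q\ \ge\ \frac{(\rho s)^2}{\rho\,\Gamma}+\frac{(1-\rho s)^2}{1/M}\ \ge\ \frac1{\rho\,\Gamma+1/M}\ \ge\ g_r ,
\]
where the second step is Cauchy--Schwarz again and the third is \eqref{eq:purebounds}.
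\end{proof}

\begin{remark}\label{rem:constant}
If every profile has a constant critical gap $T_r$, then no order gives a gain: $C\le C_H$. Indeed, with $r=r_n$ we have $X_n\ge T_r-\Delta_r$, and hence $\|w_n\|\ge\rho_re^{T_r}$. By \eqref{eq:sup} and \eqref{eq:twostep},
\[
c^{(n)}\ge\frac{\|w_n\|}{\rho_r}-\|w_{n-1}\|\ge g_r+\|w_n\|-\|w_{n-1}\|,
\]
and the last two terms telescope.
\end{remark}

\begin{remark}
The gain is unbounded without Assumption \ref{ass:imp}. Let profile 1 have merging time $\delta$, first critical gap $2\delta$ and later critical gaps $L$, with $L$ large. On its own, a cycle contains on average $e^L$ failures and at most $(L+1)/\delta$ vehicles, so $g_1\to\infty$. When alternated with $[3\delta,3\delta;\delta]$ it never fails, and $g$ stays bounded.

The gain is also unbounded for general major streams. Take constant headways $h>(R+1)\delta$, merging times $\delta$, and constant critical gaps $T_r=h-(r-\frac12)\delta$. Profile $r$ alone passes $r$ vehicles per gap, whereas the cyclic order $1,2,\dots,R$ passes $R$. Thus $C/C_H=1+\frac12+\dots+\frac1R$.
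\end{remark}

\section{Capacity under limited gap reusability}\label{sec:limited}

In this section we add the condition under which the analysis in \cite{ABM} is exact, in the form given in \cite[Remark 3]{ABM}.

\begin{assumption}[Limited gap reusability]\label{ass:lim}
There is a number $u$ such that $T_{(i,r)}-\Delta_r\le u\le T_{(1,r)}$ almost surely, for all $i$ and $r$.
\end{assumption}

\subsection{Stationary orders}
To each profile we attach the numbers
\begin{equation}\label{eq:indices}
\beta_r=M_r\av{P_r},\qquad \theta_r=1-\rho_r(1-\beta_r),\qquad \kappa_r=\frac{\beta_r}{\theta_r},\qquad \mu_r=\frac{\rho_rM_r}{\theta_r}.
\end{equation}
By \eqref{eq:basic}, $0<\beta_r\le\theta_r\le1$ and $\theta_r\ge1-\rho_*$. As Lemma \ref{lem:affine} will show, $\mu_r$ measures how much of a gap profile $r$ leaves behind, and $\kappa_r$ how well it exploits what is left to it.

Let $(r_n)$ be a stationary order, extended to $n\in\mathbb Z$. Periodic orders with a uniformly random phase are included. So is the \emph{segregated} order, in which all vehicles share one profile drawn from $p$; it represents the limit of ever longer single-profile platoons, and has $C=C_H$.

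Given the order, mark each vehicle $n$ independently with probability $\theta_{r_n}$. With $\Pi_k=\prod_{j=1}^k(1-\theta_{r_j})$, define
\begin{equation}\label{eq:nu}
\nu_{r'r}=\theta_{r'}\theta_r\sum_{k\ge0}\E\big[1_{\{r_0=r'\}}\,\Pi_k\,1_{\{r_{k+1}=r\}}\big].
\end{equation}
This is the probability that a given vehicle is marked and of profile $r'$, and that the next marked vehicle is of profile $r$. By stationarity, it is also the probability that a given vehicle is marked and of profile $r$, and that the previous marked vehicle is of profile $r'$. Hence
\begin{equation}\label{eq:marg}
\sum_{r'}\nu_{r'r}=\sum_{r'}\nu_{rr'}=p_r\theta_r .
\end{equation}

\begin{theorem}\label{thm:order}
Under Assumptions \ref{ass:imp} and \ref{ass:lim}, every stationary order satisfies
\begin{equation}\label{eq:order}
g=g_H+\sum_{r',r}\nu_{r'r}\,\kappa_r(\mu_r-\mu_{r'}).
\end{equation}
If all $p_r>0$, then some stationary order of composition $p$ has $C>C_H$ if and only if $(\kappa_r-\kappa_{r'})(\mu_r-\mu_{r'})<0$ for some pair $r,r'$.
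\end{theorem}

\begin{proof}
We use Lemma \ref{lem:affine} below. By \eqref{eq:m}, $m_{n-1}$ is the conditional mean, given the order, of the value of $\mu$ at the last marked vehicle among $1,\dots,n-1$. Here the value $1$ is used if none of them is marked, which has probability at most $\rho_*^{n-1}$. By \eqref{eq:c}, $\E[c^{(n)}]$ therefore converges to the right-hand side of \eqref{eq:order}. Now apply \eqref{eq:wald}.

If no pair has a negative product, the profiles can be numbered so that both $\kappa_r$ and $\mu_r$ are nondecreasing. By \eqref{eq:marg} and the rearrangement inequality, $\sum\nu_{r'r}\kappa_r\mu_{r'}\le\sum p_r\theta_r\kappa_r\mu_r$, so $g\ge g_H$.

Conversely, suppose that the pair $r,r'$ has a negative product. Modify the segregated order as follows: if the profile drawn is $r$ or $r'$, use an i.i.d.\ sequence of these two, with weights proportional to $p_r$ and $p_{r'}$. Then $\nu_{rr'}=\nu_{r'r}>0$ and all other off-diagonal entries vanish. Thus $g-g_H=\nu_{rr'}(\kappa_r-\kappa_{r'})(\mu_r-\mu_{r'})<0$.
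\end{proof}

\begin{lemma}\label{lem:affine}
Under Assumptions \ref{ass:imp} and \ref{ass:lim}, we have $g_r=M_r-\beta_r\mu_r$. For every deterministic sequence, $w_n$ equals a constant $m_n$ on $[u,\infty)$. Here $m_0=1$ and, with $r=r_n$,
\begin{align}
m_n&=(1-\theta_r)m_{n-1}+\theta_r\mu_r,\label{eq:m}\\
c^{(n)}&=g_r+\theta_r\kappa_r(\mu_r-m_{n-1}).\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
Suppose that $w_{n-1}=m_{n-1}$ on $[u,\infty)$. As $P$ vanishes below $u$, we have $\av{Pw_{n-1}}=\av Pm_{n-1}$, and so $c^{(n)}=M-\beta m_{n-1}$. For $x\ge u$ we have $P(x+\Delta)=a(x+\Delta)=1$, and so $w_n(x)=\rho(m_{n-1}+c^{(n)})$. This proves \eqref{eq:m}. In a stream of one profile $m_n\to\mu$, so that $g_r=M-\beta\mu$ by \eqref{eq:wald}. Equation \eqref{eq:c} follows, because $\beta=\theta\kappa$.
\end{proof}

\begin{remark}
If the distribution of $T_{(i,r)}$ does not depend on $i$, then $a_r=P_r$ and $\beta_r=\theta_r=\kappa_r=1$. When this holds for all profiles, \eqref{eq:marg} and \eqref{eq:order} give $C=C_H$ for every stationary order. Under Assumption \ref{ass:lim}, any deviation from the harmonic mean is thus caused by impatience.
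\end{remark}

\subsection{Independent profiles}
Let $\Theta=\sum_rp_r\theta_r$, and let $J$ be a random profile with $\P(J=r)=p_r\theta_r/\Theta$.

\begin{theorem}\label{thm:iid}
Under Assumptions \ref{ass:imp} and \ref{ass:lim}, an i.i.d.\ order satisfies
\begin{equation}\label{eq:cov}
g=g_H+\Theta\Cov(\kappa_J,\mu_J)\qquad\text{and}\qquad C\le\tfrac98\,C_H .
\end{equation}
Over all parameter values satisfying these assumptions, the constant $9/8$ cannot be lowered.
\end{theorem}

\begin{proof}
For an i.i.d.\ order, \eqref{eq:nu} gives $\nu_{r'r}=p_{r'}\theta_{r'}p_r\theta_r/\Theta$, and \eqref{eq:order} becomes the stated identity.

Put $\xi=1-\kappa_J\ge0$ and $\eta=e^{-u}\mu_J>0$, with means $x$ and $y$, and let $\gamma=\Cov(\xi,\eta)$. Then $g_H-g=\Theta e^u\gamma$. Assumption \ref{ass:lim} implies $\rho_re^{-u}\le\av{P_r}\le e^{-u}$. The first of these inequalities gives $\mu_r=\rho_r\kappa_r/\av{P_r}\le\kappa_re^u$, that is, $\xi+\eta\le1$. The second gives
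\[
g_r=\theta_r\kappa_r\big(1/\av{P_r}-\mu_r\big)\ge\theta_r\kappa_r(e^u-\mu_r).
\]
Hence $g_H\ge\Theta e^u\,\E[(1-\xi)(1-\eta)]$, or equivalently
\begin{equation}\label{eq:glow}
g\ge\Theta e^u(1-x)(1-y).
\end{equation}
It therefore suffices to show that $8\gamma\le(1-x)(1-y)$.

Let $S=x+y\in(0,1]$. The function $(\xi,\eta)\mapsto\xi\eta/(\xi+\eta)$ is concave, and it dominates $\xi\eta$ when $\xi+\eta\le1$. By Jensen's inequality $\E[\xi\eta]\le xy/S$, so $\gamma\le xy(1-S)/S$. On the other hand, $4xy\le S^2$ and $(2-S)^2-8S(1-S)=(2-3S)^2\ge0$, so that
\[
(1-x)(1-y)=1-S+xy\ \ge\ xy\,\frac{(2-S)^2}{S^2}\ \ge\ 8xy\,\frac{1-S}S\ \ge\ 8\gamma .
\]

For sharpness, take the profiles $[u,u+\log\delta;\delta]$ and $[u,u;u/2]$, with $u=1/\delta$ and $\delta\downarrow0$. Both assumptions hold, and \eqref{eq:glow} is an equality. We have $\beta_1=\delta$ and $\theta_1\sim2\delta$. Thus $(\xi,\eta)$ tends to $(\frac12,\frac12)$ for profile 1 and to $(0,0)$ for profile 2. Choose $p$ such that $\P(J=1)=\frac23$. Then $x,y\to\frac13$ and $\gamma\to\frac1{18}$, so $(g_H-g)/g\to\frac18$.
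\end{proof}

\subsection{The best and the worst order of two profiles}
Let $R=2$, and let $U$ be uniform on $[0,1)$. The \emph{balanced} order is the stationary order in which $r_n=1$ if and only if $\lfloor np_1+U\rfloor>\lfloor(n-1)p_1+U\rfloor$. For $p_1=\frac12$ it is the alternating order. The use of such sequences as extremal inputs to queues is due to Hajek \cite{hajek}; see also \cite{AGH}. We borrow the idea that they minimize convex functions of window counts. The link with capacity is the identity \eqref{eq:Z} below.

\begin{theorem}\label{thm:two}
Let $R=2$, and let Assumptions \ref{ass:imp} and \ref{ass:lim} hold. Every stationary order satisfies
\[
g=g_H+\nu_{12}\,(\kappa_1-\kappa_2)(\mu_1-\mu_2),\qquad 0\le\nu_{12}\le\nu_{12}^{\rm bal},
\]
where $\nu_{12}^{\rm bal}$ belongs to the balanced order of the same composition. If $(\kappa_1-\kappa_2)(\mu_1-\mu_2)<0$, then among these orders the balanced one maximizes the capacity and the segregated one minimizes it. If the product is positive, the roles are reversed. If it is zero, they all have capacity $C_H$.
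\end{theorem}

\begin{proof}
By \eqref{eq:marg}, $\nu_{21}=\nu_{12}$ and $\nu_{rr}=p_r\theta_r-\nu_{12}$. The formula for $g$ follows from \eqref{eq:order}, and the segregated order has $\nu_{12}=0$. It remains to prove the upper bound on $\nu_{12}$.

Divide \eqref{eq:nu} by $\theta_{r'}\theta_r$ and sum over $r'$ and $r$. This gives
\begin{equation}\label{eq:Z}
\sum_{k\ge0}\E[\Pi_k]=\frac{p_1}{\theta_1}+\frac{p_2}{\theta_2}-\nu_{12}\Big(\frac1{\theta_1}-\frac1{\theta_2}\Big)^2 .
\end{equation}
Assume first that $\theta_1,\theta_2\in(0,1)$ are distinct. Let $S_k$ be the number of vehicles of profile 1 among $1,\dots,k$. Then $\Pi_k=(1-\theta_1)^{S_k}(1-\theta_2)^{k-S_k}$ is a convex function of the integer $S_k$, whose mean is $kp_1$. Apply Jensen's inequality to the piecewise linear interpolation of this function at the integers. It shows that $\E[\Pi_k]$ is smallest when $S_k\in\{\lfloor kp_1\rfloor,\lceil kp_1\rceil\}$. The balanced order has $S_k=\lfloor kp_1+U\rfloor$, and so achieves this for all $k$ at once. By \eqref{eq:Z} it maximizes $\nu_{12}$.

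For a fixed order, the series \eqref{eq:nu} converges locally uniformly in $(\theta_1,\theta_2)\in(0,1]^2$. The inequality $\nu_{12}\le\nu_{12}^{\rm bal}$ thus extends to the remaining cases by continuity.
\end{proof}

\section{Numerical results}\label{sec:num}

The profiles used to prove sharpness have extremely long critical gaps. The next two examples show that a gain also occurs for gaps of a few seconds. In both, $p_1=p_2=\frac12$.

\subsection{Example 1}
A driver of profile 1 requires 7 seconds at the first attempt and 5 seconds afterwards, and merges in 2 seconds. A driver of profile 2 always requires 5 seconds, and merges in 3 seconds. Assumption \ref{ass:lim} holds with $u=5$ seconds.

At $q=900$ vehicles per hour, \eqref{eq:indices} gives $(\theta_1,\kappa_1,\mu_1)\approx(0.761,\,0.797,\,2.781)$ and $(\theta_2,\kappa_2,\mu_2)\approx(1,\,1,\,1.649)$. By Theorem \ref{thm:two}, alternation is the best stationary order and segregation the worst. Since $\theta_2=1$, we have $\nu_{12}=\theta_1/2$ for the alternating order and $\nu_{12}=\theta_1/(2+2\theta_1)$ for the i.i.d.\ order. Table \ref{tab} lists the resulting capacities. At $q=900$ and $q=1200$, even the i.i.d.\ mixture has a higher capacity than either profile alone.

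\begin{table}[h]
\[
\begin{array}{|l|c|c|c|}
\hline
 & q=600 & q=900 & q=1200\\
\hline
\text{Profile 1 alone} & 733.0 & 498.9 & 349.4\\
\text{Profile 2 alone} & 662.7 & 488.7 & 358.6\\
\hline
\text{Segregated }(C_H) & 696.1 & 493.8 & 353.9\\
\text{I.i.d.} & 708.5 & 507.6 & 366.2\\
\text{Alternating} & 718.7 & 518.7 & 375.9\\
\hline
\end{array}
\]
\caption{Minor-road capacities in Example 1. All flows are in vehicles per hour.}\label{tab}
\end{table}

\subsection{Example 2}
Now let profile 1 require 12 seconds at first and 7 seconds afterwards, and let profile 2 merge in 4 seconds. The other parameters are unchanged, and Assumption \ref{ass:lim} fails. At $q=1200$, Equation \eqref{eq:twostep} gives $C_H\approx192.0$ vehicles per hour. In the alternating order profile 2 always accepts the lag left by profile 1, so $C\ge2q/M_1\approx232.7$. The gain is thus at least $21\%$. At this flow rate, Theorem \ref{thm:main} limits the gain to $e^{-2/3}\approx51\%$ for all impatient profiles with merging times of at least 2 seconds.

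\section{Discussion and concluding remarks}\label{sec:disc}

With impatient drivers, the capacity of a minor road depends on the order of the vehicles as well as on their proportions, and it can exceed the capacity of every profile present. For Poisson traffic on the major road we have found the exact worst-case size of this effect: $C/C_H$ differs from one by at most $e^{-q\Delta_{\min}}$. In particular, $C/C_H$ tends to one exponentially fast as the major road gets busier, uniformly over all orders and all critical gaps satisfying Assumption \ref{ass:imp}.

One constant remains undetermined, namely the largest gain for i.i.d.\ profiles when Assumption \ref{ass:lim} is dropped. Put the profiles \eqref{eq:extremal} in i.i.d.\ order with equal weights. A vehicle of profile 2 never fails behind one of profile 1, so $g\le e^{L+\delta}/2+e^L/4$. Letting $L\to\infty$ and then $\delta\downarrow0$ shows that the supremum of $C/C_H$ is at least $4/3$. Theorem \ref{thm:iid} therefore needs Assumption \ref{ass:lim}. We conjecture that $4/3$ is the true value, but we have only proved the upper bound $2$.

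Two further directions are the optimal order of three or more profiles, and orders chosen by a controller that observes the traffic. Our bounds do not cover the latter.

\end{document}
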